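# On the Worst-Case Rate of Convergence of the Fletcher–Reeves Reset Method with Inaccurate Linear Minimizations

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how the tolerance $\Theta\le 1/4$ of the one-dimensional search limits the speed of the Fletcher–Reeves reset method on strictly convex quadratics with condition number $\kappa$ and unrestricted dimension. In the worst case, a cycle of $q$ steps removes a fraction of order $\min\{1,q^2/\kappa,q/(\Theta\kappa)\}$ of the error. This is exact up to absolute constants, except for a factor of at most $\log^4(1/\Theta)$ when $1<\Theta q<\log^4(1/\Theta)$. In particular, with a suitable reset period, the tolerance $\kappa^{-1/2}$ preserves the classical $O(\sqrt\kappa)$ iterations per digit. For a fixed tolerance, on the other hand, every fixed reset period admits a quadratic and an acceptable run that take at least order $\kappa/\log^2\kappa$ iterations per digit indefinitely.

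## I. Introduction

Conjugate gradient reset methods do not require exact one-dimensional searches. Klessig and Polak [1], Kawamura and Volz [2], and Lenard [3] proved $n$-step quadratic convergence when the search error tends to zero fast enough. For the Fletcher–Reeves method [4], a fixed tolerance gives linear convergence [2], but the constants in that estimate deteriorate exponentially with the reset period. Later work treats global convergence with inexact searches [5], the tendency of the method to take short steps [6], rounding errors [7], and worst-case rates on nonquadratic functions with exact searches [8].

With exact searches on a quadratic, the method needs $O(\sqrt\kappa)$ iterations per digit, whereas steepest descent needs order $\kappa$. The results above do not say how accurate the search must be to keep this advantage. That question is the subject of this paper.

Let $f:\mathbb R^n\to\mathbb R$ have gradient $g$, minimizer $z$, and a continuous Hessian with $0<\mu I\le Q(x)\le\lambda I$. Put $\kappa=\lambda/\mu\ge2$ and $g_i=g(x_i)$. Starting from $p_0=-g_0$, the method with reset period $q\ge1$ computes

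$$x_{i+1}=x_i+\alpha_ip_i,\qquad p_{i+1}=-g_{i+1}+\beta_ip_i, \tag{1.1}$$

where $\beta_i=0$ if $q$ divides $i+1$, and $\beta_i=\|g_{i+1}\|^2/\|g_i\|^2$ otherwise. A run that reaches $z$ stays there. We call a run *admissible* if each step passes the stopping test of [2] (see also [9]),

$$|\langle g_{i+1},p_i\rangle|\le\Theta\|g_i\|^2,\qquad 0<\Theta\le\tfrac14. \tag{1.2}$$

The strong Wolfe curvature condition with parameter $c_2$ implies (1.2) with $\Theta=c_2/(1-c_2)$, and it follows from (1.2) with $\Theta=c_2/(1+c_2)$.

Define

$$\Delta(\kappa,q,\Theta)=\inf\frac{f(x_0)-f(x_q)}{f(x_0)-f(z)},$$

where the infimum is over all dimensions, all quadratics with condition number at most $\kappa$, and all admissible runs with $x_0\neq z$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Section II proves that $\Delta\ge c\min\{1,q^2/\kappa,q/(\Theta\kappa)\}$ and gives a local version for nonquadratic functions. Section III proves the reverse inequality, with a logarithmic loss when $1<\Theta q<\log^4(1/\Theta)$. Section IV constructs, for each $q$, a run that is slow in every cycle.

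## II. A Rate of Convergence Independent of the Dimension

Except in Theorem 2.2, $f$ is quadratic with Hessian $A$, scaled so that $\lambda=1$ and $\mu=1/\kappa$. We consider one cycle and write

$$f_k=f(x_k)-f(z),\quad G_k=\|g_k\|^2,\quad d_k=p_k/G_k,\quad a_k=\alpha_kG_k,\quad E_k=\langle d_k,Ad_k\rangle .$$

With $d_{-1}=0$, the iteration becomes

$$d_k=d_{k-1}-g_k/G_k,\qquad x_{k+1}=x_k+a_kd_k,\qquad g_{k+1}=g_k+a_kAd_k. \tag{2.1}$$

When $d_q$ is needed, it is defined by (2.1), without the reset.

Let $\sigma_k=\langle g_{k+1},d_k\rangle$, $\sigma_{-1}=0$, and $e_k=\sigma_k-\sigma_{k-1}$. Condition (1.2) says that $|\sigma_k|\le\Theta$. Since $\langle g_k,d_k\rangle=\sigma_{k-1}-1$,

$$a_kE_k=1+e_k,\qquad f_k-f_{k+1}=\tfrac12a_k(1-\sigma_{k-1}-\sigma_k)\ge\tfrac14a_k. \tag{2.2}$$

The rate will follow from two lemmas.

*Lemma 2.1:* Every admissible run satisfies

$$E_k(G_k+G_{k+1})\le3+10\Theta k,\qquad G_k/a_k\le6+20\Theta k. \qquad\square$$

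*Proof:* By (2.1),

$$J_k:=G_kE_{k-1}-\langle g_k,Ad_{k-1}\rangle=G_kE_k+\langle g_k,Ad_k\rangle, \tag{2.3}$$

and $J_0=0$. Put $H_k=E_k(G_k+G_{k+1})$, $r_k=a_k\|Ad_k\|^2\le1+e_k$, and

$$M_k=\langle g_k+g_{k+1},Ad_k\rangle=(G_{k+1}-G_k)/a_k .$$

Using the first form of (2.3) for $J_{k+1}$ and the second for $J_k$, we obtain

$$J_{k+1}-J_k=e_kM_k,\qquad J_{k+1}+J_k=H_k-r_k. \tag{2.4}$$

Moreover,

$$M_{k+1}-M_k=r_k+r_{k+1}-2\langle g_{k+1},Ag_{k+1}\rangle/G_{k+1},$$

which has modulus at most $5/2$. Summation by parts in (2.4) gives

$$H_k=r_k+(\sigma_k+\sigma_{k-1})M_k-2\sum_{j<k}\sigma_j(M_{j+1}-M_j).$$

Now $|M_k|\le H_k/(1+e_k)$ and $|\sigma_k+\sigma_{k-1}|\le\frac12-|e_k|\le\frac12(1+e_k)$. Hence $H_k\le\frac32+\frac12H_k+5\Theta k$, which is the first assertion. The second follows because $1/a_k\le2E_k$. Q.E.D.

The next argument uses the inner product of the error with a weighted sum of gradients, a device from [10], [11].

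*Lemma 2.2:* If $1\le N\le q$ and $f_N\ge\frac67f_0$, then

$$t:=\sum_{k<N}1/G_k\le 7\kappa/(2f_0). \qquad\square$$

*Proof:* For $k<N$, (2.1) gives $\|d_k\|^2=\sum_{j\le k}(1-2\sigma_{j-1})/G_j\le\frac32t$. Since $\langle x_k-z,g_k\rangle=2f_k$, telescoping and (2.2) yield

$$\langle x_N-z,d_{N-1}\rangle=\sum_{k<N}\Big(a_k\|d_k\|^2-\frac{2f_k}{G_k}\Big)\le6(f_0-f_N)t-2f_Nt\le-f_Nt .$$

As $\|x_N-z\|^2\le2\kappa f_N$, the Schwarz inequality gives $f_N^2t^2\le3\kappa f_Nt$. Q.E.D.

*Theorem 2.1—(Decrease in One Cycle):*

$$\Delta(\kappa,q,\Theta)\ge\min\Big\{\frac17,\ \frac{q^2}{\kappa(84+140\Theta q)}\Big\}.$$

In particular, if $q=\lceil5\sqrt\kappa+40\Theta\kappa\rceil$, every admissible run on a quadratic satisfies $f(x_{jq})-f(z)\le(6/7)^jf_0$ for all $j$. $\square$

*Proof:* Suppose that $f_q\ge\frac67f_0$. Jensen's inequality, the two lemmas, and (2.2) give

$$\frac{q^2}{6+10\Theta q}\le\Big(\sum_{k<q}\sqrt{a_k/G_k}\Big)^2\le\sum_{k<q}a_k\sum_{k<q}\frac1{G_k}\le14\kappa\,\frac{f_0-f_q}{f_0}.$$

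The stated choice of $q$ satisfies $q^2\ge12\kappa+20\Theta\kappa q$. Q.E.D.

*Theorem 2.2—(Nonquadratic Functions):* Let $f$ be as in Section I, and let $\kappa_*\ge 2$ bound the condition number of $Q(z)$. Suppose that a nonterminating admissible run converges to $z$ with $f(x_i)$ nonincreasing, as the safeguards of [2, Section II] ensure. Then

$$\limsup_{j\to\infty}\frac{f(x_{(j+1)q})-f(z)}{f(x_{jq})-f(z)}\le1-\Delta(\kappa_*,q,\Theta). \qquad\square$$

*Proof:* Let $b_j^2=f(x_{jq})-f(z)$. The functions $(f(z+b_jy)-f(z))/b_j^2$ converge to $\frac12\langle y,Q(z)y\rangle$ in $C^1$ on bounded sets. By monotonicity, the points $(x_{jq+k}-z)/b_j$, $0\le k\le q$, are bounded. Take a subsequence that realizes the upper limit and along which these points converge to $y_0,\dots,y_q$.

If some $y_k=0$, the upper limit is zero. Otherwise the rescaled directions converge, and their limits are nonzero because $-\langle g_k,p_k\rangle\ge\frac34G_k$. The step sizes therefore converge also, and $y_0,\dots,y_q$ is an admissible run for the limiting quadratic. Q.E.D.

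## III. Sharpness of the Rate over One Cycle

By (2.4), $J_k$ changes only when the search error changes. We shall time these changes so that $J_k$ grows steadily. The steps then become short, and $q$ of them accomplish no more than about $\sqrt{q/\Theta}$ exact steps.

A run that is admissible for one tolerance is admissible for any larger one. In this section and the next we may therefore assume that $\Theta\le\Theta_0$, where $\Theta_0\le1/20$ is a small absolute constant.

Let $A=\operatorname{diag}(1,\hat A)$ with $\mu I\le\hat A\le\frac12I$. Split $g=(\gamma,\hat g)$ and $d=(\delta,\hat d)$ accordingly, and put $\hat G=\|\hat g\|^2$ and $\hat E=\langle\hat d,\hat A\hat d\rangle$. Define

$$w_k=\gamma_k^2/G_k,\qquad w_k'=\delta_k^2/E_k,\qquad m_k=2\gamma_k\delta_k+w_k' .$$

These three numbers are known before step $k$ is taken. From (2.1) and (2.2),

$$\begin{aligned}2\gamma_{k+1}\delta_k&=m_k+(1+2e_k)w'_k,\\ m_{k+1}-m_k&=(1+2e_k)w_k'+w_{k+1}'-2w_{k+1}.\end{aligned} \tag{3.1}$$

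With $W=(I-\hat A)^{-1}$, $v=\delta\hat g-\gamma\hat A\hat d$, and $v'=\gamma\hat d-\delta\hat g$, set

$$V(g,d)=\langle v,Wv\rangle,\qquad U(g,d)=\langle v',\hat AWv'\rangle .$$

By (2.1), we may write $V_k=V(g_k,d_k)=V(g_{k+1},d_k)$ and $U_k=U(g_k,d_{k-1})=U(g_k,d_k)$. The following quantity is modeled on the Uhlenbeck integrals of the discrete Neumann system and the ellipsoidal billiard [12].

*Lemma 3.1:* We have

$$\begin{aligned}F_k:=E_{k-1}\gamma_k^2-\gamma_k\delta_{k-1}+V_{k-1}&=G_k\delta_{k-1}\delta_k+U_k\\&=E_k\gamma_k^2+\gamma_k\delta_k+V_k .\end{aligned} \tag{3.2}$$

Moreover, $F_0=0$ and

$$F_{k+1}-F_k=e_k\delta_k(\gamma_k+\gamma_{k+1})=e_k(m_k+e_kw_k'). \qquad\square$$

*Proof:* Expanding and using $W-\hat AW=I$ gives $V-U=\delta^2\hat G-\gamma^2\hat E$, that is, $E\gamma^2+V=G\delta^2+U$. Together with $\gamma_k=G_k(\delta_{k-1}-\delta_k)$, this proves (3.2). Finally,

$$F_{k+1}-F_k=E_k(\gamma_{k+1}^2-\gamma_k^2)-\delta_k(\gamma_k+\gamma_{k+1}),$$

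and $E_k(\gamma_{k+1}-\gamma_k)=(1+e_k)\delta_k$. Q.E.D.

We now specify the search errors. Start with $\gamma_0^2=G_0/4$ and take $\sigma_0=\Theta$. Let $u_k=\sqrt{1+F_k}$. Let $\chi$ be the odd function that equals $0$ on $[0,\frac12]$, equals $1$ on $[1,\infty)$, and is linear in between. Given a parameter $s\in[0,1]$, choose for $k\ge1$

$$\sigma_k=\text{the point of }[(1-s)\Theta,\Theta]\text{ nearest to }\sigma_{k-1}+\Theta\chi(10m_k/u_k). \tag{3.3}$$

Then $|e_k|\le\Theta$, and Lemma 3.1 gives

$$F_{k+1}-F_k\ge|e_k|u_k/20,\qquad k\ge1. \tag{3.4}$$

Let $\varepsilon_0\le\varepsilon_1\le\cdots$ be numbers such that $\langle y,\hat Ay\rangle\le\varepsilon_k\|y\|^2$ on the span of $\hat g_0,\dots,\hat A^{k+1}\hat g_0$. We always take $\varepsilon_0\le1/9$. Then $w_0'\ge3/4$ and $m_0=w_0'-\frac12$, so that

$$\Theta/4\le F_1\le\Theta .$$

Thus $F_k>0$ for all $k\ge1$. The run cannot terminate, since $g_k=0$ would imply $F_k=0$.

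Put $\eta=10^{-5}$ and $S_k=F_k^2/(1+F_k)$. The next three lemmas assume (3.3) and

$$\varepsilon_k\le\eta^3S_k/u_k^2,\qquad1\le k\le N. \tag{3.5}$$

*Lemma 3.2:* For $1\le k\le N$ and $j\in\{k-1,k\}$,

$$|J_k-F_k|\le\eta S_k,\qquad S_k/16\le G_kE_j\le4F_k+1,\qquad\hat G_k\hat E_j\le3\eta S_k. \tag{3.6}$$

Consequently, if one of $w_k,w_j'$ is at most $3/4$, the other is at least $0.99$. $\square$

*Proof:* Let $K_k=J_k-F_k$. We first show that $|K_k|\le\eta S_k$ implies the other two inequalities.

For the pair $(g_k,d_j)$, drop the indices and write $h=GE$, $P=\hat G\hat E$, and $\zeta=\langle\hat g,\hat A\hat d\rangle$. By (2.3), $|J-h|\le\sqrt h$. Since $F/2\le J\le2F$, this gives

$$\min\{F/4,F^2/16\}\le h\le4F+1,$$

and the second inequality follows. Next, (2.3) and (3.2) give

$$K=E\hat G\pm\zeta-V. \tag{3.7}$$

The Schwarz inequality for the form $\hat A$ gives $|\zeta|\le\sqrt{\varepsilon P}$ and $\|\hat A\hat d\|^2\le\varepsilon\hat E$. Since $W\le I+2\hat A$ and $\|v\|^2\le h$,

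$$V\le\|v\|^2+2\varepsilon h\le\delta^2\hat G+2\sqrt h\,|\zeta|+3\varepsilon h .$$

Hence $K\ge P-\sqrt{\varepsilon P}(1+2\sqrt h)-3\varepsilon h$. It follows that $P\le2K+14\varepsilon(1+h)\le3\eta S$.

We now bound $K_k$ by induction. By (2.4) and Lemma 3.1,

$$|K_{k+1}-K_k|=|e_k\langle\hat g_k+\hat g_{k+1},\hat A\hat d_k\rangle|\le|e_k|(2|\zeta|+2\varepsilon_k).$$

For $k=0$ this gives $|K_1|\le4\Theta\varepsilon_0\le\eta S_1$. For $k\ge1$ the right side is at most $6\eta^2|e_k|S_k/u_k$. As a function of $F$, $S$ is convex with derivative at least $S/u^2$. Thus (3.4) gives $S_{k+1}-S_k\ge|e_k|S_k/(20u_k)$, which closes the induction.

The last assertion follows from $(1-w_k)(1-w_j')=P/h\le48\eta$. Q.E.D.

In particular $|m_k|\le5u_k$, so that $u_k\le u_{k+1}\le u_k+3\Theta$. Put

$$\tau_N=\sum_{k<N}1/u_k .$$

For $1\le k<N$, call step $k$ *central* if $|m_k|<u_k/10$. Otherwise call it *positive* or *negative*, according to the sign of $m_k$. A *block* is a maximal interval of steps of one kind.

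*Lemma 3.3:*

1) In a central block, $m_k$ is monotone, with increments of modulus at least $1/8$. Successive noncentral blocks have opposite signs.

2) In any block, the steps for which $a_ku_k$ lies in a given interval $[b,Rb]$, $R\ge2$, contribute at most $C\log R$ to $\tau_N$.

3) Let $s=1$. If there are $B$ blocks, then $F_N\ge c\Theta(1+B)$. For $u^*\ge1$, at most $Cu^*/\Theta$ blocks contain a step with $u_k\le u^*$. $\square$

*Proof:* Let step $k$ be central. We claim that $m_k-m_{k-1}$ and $m_{k+1}-m_k$ have the same sign and have modulus at least $1/8$.

If $w_k'\le3/4$, then $w_k,w_{k+1}\ge0.99$. By (3.1), both differences are at most $-1/8$.

If $w_k'>3/4$, then for $i=k,k+1$,

$$E_k\gamma_i^2=\frac{(2\gamma_i\delta_k)^2}{4w_k'}\le\frac{(u_k/10+1.1)^2}3\le0.48u_k^2 .$$

On the other hand, (3.2) gives

$$V_k=F_k+\frac{w_k'}4-\frac{m_k^2}{4w_k'}\ge0.184u_k^2 .$$

By (3.6) and (3.7), $E_k\hat G_i\ge0.18u_k^2$. Hence $w_k,w_{k+1}\le3/4$, and so $w_{k-1}',w_k',w_{k+1}'\ge0.99$. Both differences are now at least $1/8$. This proves the claim.

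Thus $m_k$ is monotone across a central block, including its two neighbors. The threshold $u_k/10$ changes by less than $1/8$ per step, so two noncentral neighbors have opposite signs. This proves 1).

A central block of length $l$ that starts at $k$ satisfies $(l-1)/8\le(2u_k+3\Theta l)/10$. It therefore contributes at most $3$ to $\tau_N$.

In a noncentral block, the first step moves $\sigma_k$ to an endpoint of its interval. At the remaining steps, $e_k=0$, $u_k=u$ is constant, and $\gamma_{k+1}^2-\gamma_k^2=a_km_k$. Let $\Gamma_k=\max\{\gamma_k^2,\gamma_{k+1}^2\}$. From $m_k^2\le4E_k\Gamma_k$ and (3.6),

$$u^2a_k/400\le\Gamma_k\le4u^2a_k .$$

Hence $\log\Gamma_k$ is monotone, with increments of modulus at least $1/(40u)$. This proves 2).

Finally, let $s=1$. From one noncentral block to the next, $\sigma_k$ traverses $[0,\Theta]$. By (3.4), each traversal increases both $F_k$ and $u_k$ by at least $c\Theta$. Since no two central blocks are adjacent and $F_1\ge\Theta/4$, this proves 3). Q.E.D.

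Write $g_k=\varphi_k(A)g_0$ and $d_k=-\psi_k(A)g_0$, where $\varphi_0=1$, $\psi_{-1}=0$, and

$$\psi_k=\psi_{k-1}+\varphi_k/G_k,\qquad\varphi_{k+1}(\xi)=\varphi_k(\xi)-a_k\xi\psi_k(\xi).$$

The next lemma shows that $\tau_N$ plays the part of the degree of $\varphi_N$.

*Lemma 3.4:* For each $j\in\{N,N+1\}$ there is a polynomial $\Pi$ such that

$$\Pi(0)=1,\qquad \deg\Pi\le C\tau_N,\qquad|\Pi|\le|\varphi_j|\ \text{ on }[0,1]. \qquad\square$$

*Proof:* Since $a_k,G_k>0$, the zeros of the $\varphi_k$ are the eigenvalues of the leading sections of a positive definite Jacobi matrix. They are positive and interlace. Let $Z_j=\sum\min\{1,1/r\}$, the sum being over the zeros $r$ of $\varphi_j$.

For $r>1$ we have $1-\xi/r\ge(1-\xi)^{1/r}$ on $[0,1]$. We may therefore take

$$\Pi(\xi)=(1-\xi)^{\lceil\sum_{r>1}1/r\rceil}\prod_{r\le1}(1-\xi/r),$$

whose degree is at most $Z_j+1$. Interlacing gives $Z_{N+1}\le Z_N+1$, so it remains to show that $Z_N\le C\tau_N$.

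Let $k_1$ be the first index $k\le N$ with $F_k\ge1$, or $N$ if there is none. Then $k_1\le\sqrt2\,\tau_N$. The $k_1$ smallest zeros of $\varphi_N$ do not exceed the corresponding zeros of $\varphi_{k_1}$. Also $\min\{1,1/r\}\le\log_2(1+1/r)$. Hence

$$Z_N\le k_1+\log_2\frac{\varphi_N(-1)}{\varphi_{k_1}(-1)}. \tag{3.8}$$

For $k_1\le k<N$, (3.6) gives $c/u_k^2\le a_k/G_k\le C/u_k^2$. Since $\|g_{k+1}-g_k\|^2\le2a_k$, it follows that $G_{k+1}/G_k\le1+C/u_k$. The positive numbers $Y_k=G_k\psi_k(-1)/\varphi_k(-1)$ satisfy

$$Y_{k+1}=1+\frac{G_{k+1}}{G_k}\,\frac{Y_k}{1+a_kY_k/G_k}.$$

In particular, $Y_{k_1}\le1+G_{k_1}/a_{k_1-1}\le C$. If $Y_k\le C_0u_k$ and $C_0$ is a sufficiently large constant, then

$$Y_{k+1}\le1+C_0u_k\frac{u_k+C}{u_k+cC_0}\le C_0u_k\le C_0u_{k+1}.$$

By induction, $\varphi_{k+1}(-1)/\varphi_k(-1)=1+a_kY_k/G_k\le1+C/u_k$. Substitution in (3.8) completes the proof. Q.E.D.

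We apply these lemmas to a graded version of the tridiagonal examples used in complexity lower bounds [10].

*Theorem 3.1—(Sharpness):*

$$\Delta(\kappa,q,\Theta)\le\frac C\kappa\min\Big\{q^2,\ \frac q\Theta+\frac{\log^4(1/\Theta)}{\Theta^2}\Big\}. \qquad\square$$

*Proof:* Given $\ell_1\ge\dots\ge\ell_n\ge4$, put $\Lambda=\sum\ell_j$. In the variables $\hat x_j=\sqrt{\ell_j}\,y_j$, let

$$\hat f(\hat x)=\sum_{j<n}\frac{(y_{j+1}-y_j)^2}{2\ell_j}+\frac\mu2\sum_{j\le n}\ell_jy_j^2-y_1,$$

and start from $\hat x=0$. For two choices of the $\ell_j$ we shall show that $\Delta\le14\mu\Lambda^2$. Since $\Delta\le1$, we may assume that $\mu\Lambda^2\le1/14$.

The Hessian $\hat A\ge\mu I$ is tridiagonal, and $\hat g_0$ is supported on the first coordinate. On vectors supported on the first $k$ coordinates, the Rayleigh quotient of $\hat A$ is at most $\mu+4/\ell_k^2\le5/\ell_k^2$. Testing with constant $y$, and using the Schwarz inequality, we obtain respectively

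$$\min\hat f\le-\frac1{2\mu\Lambda},\qquad\hat f\ge\frac{y_1^2}{2\Lambda}-y_1\ge-\frac\Lambda2\quad\text{if }y_n=0. \tag{3.9}$$

First take $n=q+1$, $\ell_j=4$, and $f=\hat f$. After $q$ steps we still have $y_n=0$. Thus $\Delta\le\mu\Lambda^2\le Cq^2/\kappa$.

For the second bound, put $L=\log(q/\Theta)$ and

$$j_0=\frac{C_1L}\Theta,\qquad\ell_j=C_2\max\{1,j_0/j\},\qquad n=\big\lceil C_3\big(\sqrt{q/\Theta}+j_0\log j_0\big)\big\rceil .$$

Here $C_2^2=20/\eta^3$, and the constants $C_1\ge12$ and $C_3\ge2$ are chosen below. Then $\Lambda\le2C_2n$. The constant $\Theta_0$ is chosen last, so small that $\Lambda\le(q/\Theta)^3$.

Add to $\hat f$ a variable of curvature $1$, with $\gamma_0^2=\hat G_0/3=1/(3\ell_1)$. Use (3.3) with $s=1$, and take $\varepsilon_k=5/\ell_{k+2}^2$. Inequality (3.5) holds at $k$ whenever

$$F_k\ge\min\{1,(k+2)/j_0\}. \tag{3.10}$$

We prove by induction on $N\le q$ that (3.10) holds for $1\le k\le N$ and that $f_0-f_N\le\Lambda$. For $N=1$ this follows from $F_1\ge\Theta/4$ and (3.9).

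Assume both statements for some $N<q$. Since $f_0\ge1/(2\mu\Lambda)\ge7\Lambda$, (2.2) and Lemma 2.2 give

$$\sum_{k<N}a_k\le4\Lambda,\qquad\sum_{k<N}1/G_k\le7\Lambda. \tag{3.11}$$

Also $G_k\le8u_k^2a_k$ for $1\le k<N$, by (3.6).

If $F_N\ge1$, then (3.10) holds at $N+1$. If $F_N<1$, then $a_ku_k\in[1/(112\Lambda),6\Lambda]$ for $1\le k<N$. By Lemma 3.3, every block then has at most $CL$ steps, and

$$F_{N+1}\ge F_N\ge c\Theta(N+3)/L .$$

This constant $c$ does not depend on $C_1$ or $C_3$. Choosing $C_1\ge1/c$ proves (3.10) at $N+1$.

To estimate $\tau_N$, fix $R\ge2$, put $u^*=\sqrt{1+\Theta q}$, and divide the steps $1\le k<N$ into four classes.

- If $a_ku_k>R$, then $1/u_k<a_k/R$. These steps contribute at most $4\Lambda/R$.
- If $a_ku_k<1/R$, then $1/u_k<8/(RG_k)$. These contribute at most $56\Lambda/R$.
- Steps with $u_k>u^*$ contribute at most $q/u^*\le\sqrt{q/\Theta}$.
- By Lemma 3.3, the remaining steps contribute at most $C(u^*/\Theta)\log R$.

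Therefore

$$\tau_N\le120C_2n/R+C\big(\sqrt{q/\Theta}+1/\Theta\big)\log R .$$

Choose first $R$ and then $C_3$ so large that the polynomial $\Pi$ of Lemma 3.4 for $\varphi_{N+1}$ has degree less than $n$.

Let $\hat z$ minimize $\hat f$. Since $|\Pi|\le|\varphi_{N+1}|$ on the spectrum of $\hat A$, the value of $\hat f$ after $N+1$ steps is at least its value at $(I-\Pi(\hat A))\hat z$. The latter point is supported on the first $\deg\Pi$ coordinates. By (3.9),

$$f_0-f_{N+1}\le\Lambda/2+\gamma_0^2/2\le\Lambda,$$

and the induction is complete.

It follows that $\Delta\le2\mu\Lambda^2\le C(q/\Theta+L^4/\Theta^2)/\kappa$. Finally, $L^4\le C(\Theta q+\log^4(1/\Theta))$. Q.E.D.

When $\Theta q\ge C\log^4(1/\Theta)$, the second example has fewer than $q$ variables. Exact searches would solve it within the first cycle.

*Corollary 3.1:* Let $N(\kappa,\Theta)$ be the least number of consecutive steps after a reset that removes one seventh of the error, for every quadratic of condition number at most $\kappa$ and every admissible run. If $\Theta\le\kappa^{-1/2}$ or $\Theta\ge C\kappa^{-1/2}\log^2\kappa$, then

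$$c(\sqrt\kappa+\Theta\kappa)\le N(\kappa,\Theta)\le\lceil5\sqrt\kappa+40\Theta\kappa\rceil. \qquad\square$$

*Proof:* $N(\kappa,\Theta)$ is the least $q$ with $\Delta\ge1/7$. Apply Theorems 2.1 and 3.1. In the second case the logarithmic term in Theorem 3.1 contributes less than $1/14$. Q.E.D.

## IV. Slow Convergence over All Cycles

Theorem 3.1 leaves open the possibility that later cycles are faster than the first. We now construct a cycle that reproduces its starting gradient up to signs and scale. For exact searches, cycles of this type go back to Forsythe [13]. Here one is obtained from a fixed point theorem.

For a run of Section III with $N=q$, consider the plane polygon with vertices

$$(\gamma_0,0),\ (\gamma_0,\delta_0),\ (\gamma_1,\delta_0),\ \dots,\ (\gamma_q,\delta_{q-1}).$$

By (2.1), each side is traced by a shear. The polygon therefore avoids the origin and turns clockwise about it. Let $\Phi$ be the total angle through which it turns.

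*Lemma 4.1:* Assume (3.3), and (3.5) with $N=q$. If there are $B$ blocks, then $cB-C\le\Phi\le CB+C$. $\square$

*Proof:* A negative step has $\gamma_k\delta_k<0$, and a positive step has $\gamma_{k+1}\delta_k>0$. The polygon thus crosses the axis $\gamma=0$ between each negative block and the next positive one. This gives the lower bound.

Every crossing belongs to a step with $\gamma_k\delta_k\le0\le\gamma_{k+1}\delta_k$, and each step has at most one crossing. At such a step, both products and $m_k$ have modulus at most $2$. By Lemma 3.3, a central block contains at most $33$ such steps.

We show that in a noncentral block only the first or last step can be of this kind. At any other such step, $e_k=0$, $F_k=F_{k+1}=F$, and (3.2) gives

$$V_k=F-E_k\gamma_k\gamma_{k+1}\ge F .$$

If the block is negative, then $\gamma_{k+1}\delta_{k+1}<0$. Hence $\delta_k\delta_{k+1}\le0$ and $U_{k+1}\ge F$. If it is positive, then $\gamma_k\delta_{k-1}>0$. Hence $\delta_{k-1}\delta_k\le0$ and $U_k\ge F$. Thus $UV\ge F^2$ for one of the pairs $(g_{k+1},d_k)$ and $(g_k,d_k)$.

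However, $V\le4(\delta^2\hat G+\varepsilon\gamma^2\hat E)$ and $U\le4(\gamma^2\hat E+\varepsilon\delta^2\hat G)$. Since $|\gamma\delta|\le2$, (3.5) and (3.6) give

$$UV\le16\big(8\hat G\hat E+\varepsilon(GE)^2\big)\le(384\eta+256\eta^3)F^2<F^2 .$$

This contradiction proves the upper bound. Q.E.D.

*Theorem 4.1—(Slow Convergence for Every Reset Period):* Let $\kappa\ge2$, $0<\Theta\le1/4$, and $q\ge1$. There are a quadratic with condition number at most $\kappa$, in a dimension depending on these parameters, and an admissible run with period $q$, such that

$$f(x_{jq})-f(z)=\rho^{2j}f_0\quad\text{for all }j\ge0,\qquad\log\frac1\rho\le\frac{Cq\log^2\kappa}{\Theta^3\kappa}. \qquad\square$$

*Proof:* It suffices to find a diagonal $A$ and one admissible cycle that multiplies each component of $g_0$ by $\pm\rho$. The same step sizes can then be used in every cycle.

*Small $q$ or small $\Theta^3\kappa$.* Let $\varphi$ be the Chebyshev polynomial of degree $q$ for $[\mu,1]$, normalized by $\varphi(0)=1$. Take its $q+1$ extremal points as eigenvalues, and take $1,2,\dots,2,1$ as the squared components of $g_0$. For these weights, $\varphi$ is orthogonal to all polynomials of lower degree. Exact searches therefore give $g_q=\varphi(A)g_0$, and

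$$\log(1/\rho)=\log\cosh(2q\operatorname{artanh}\sqrt\mu)\le C\min\{q,q^2/\kappa\}.$$

This proves the theorem if $\Theta^3\kappa$ is bounded by a constant. It also does so if $q\le C\Theta^{-1}\log^2(\kappa q)$, because then $q\le C\Theta^{-3}\log^2\kappa$. We may thus assume, for a large constant $C_4$, that

$$\Theta^3\kappa\ge C_4,\qquad\Theta q\ge C_4\log^2(\kappa q). \tag{4.1}$$

*A family of cycles.* Let $\varepsilon=\eta^3\Theta^2/64$. Choose $\xi_1,\dots,\xi_n\in[\mu,\varepsilon]$ so dense that every polynomial $\varphi$ of degree at most $q$ satisfies

$$\max_i|\varphi(\xi_i)|\ge e^{-\mu}\max_{[\mu,\varepsilon]}|\varphi| .$$

Let $\hat A=\operatorname{diag}(\xi_i)$. For a probability vector $\nu$ and $s\in[0,1]$, start from $\hat g_0=(\sqrt{\nu_i})$ and $\gamma_0=1/\sqrt3$, and use (3.3). Since $F_k\ge\Theta/4$, condition (3.5) holds with $\varepsilon_k=\varepsilon$. No denominator vanishes, so $\varphi_q$, $w_q$, and $\Phi$ are continuous in $(\nu,s)$.

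By Lemma 2.1, (2.3), and (3.6), we have $u_q^2\le C(1+\Theta q)$. When $s=1$, Lemmas 3.3 and 4.1 therefore give $\Phi\le C\sqrt{q/\Theta}$. Fix an integer $l\le C\sqrt{q/\Theta}$ such that $\Phi<l\pi$ whenever $s=1$, and define

$$\Psi(\nu,s)=\begin{cases}-\frac12,&\Phi\le l\pi,\\ \max\{-\frac12,\frac14-w_q\},&l\pi\le\Phi\le(l+\frac12)\pi,\\ \frac14,&\Phi\ge(l+\frac12)\pi.\end{cases}$$

At $\Phi=l\pi$ we have $w_{q-1}'=0$, so $w_q\ge0.99$. At $\Phi=(l+\frac12)\pi$ we have $w_q=0$. Hence $\Psi$ is continuous.

*The fixed point.* As in Nash's existence proof for equilibria [14], put

$$\omega_i=\max\Big\{0,\ \varphi_q(\xi_i)^2-\sum_j\nu_j\varphi_q(\xi_j)^2\Big\}.$$

Map $\nu$ to $(\nu+\omega)/(1+\sum\omega_i)$, and map $s$ to the point of $[0,1]$ nearest to $s+\Psi$. By Brouwer's theorem, this map has a fixed point $(\nu,s)$.

There $\omega_i=\nu_i\sum_j\omega_j$ for all $i$. Some $i$ with $\nu_i>0$ has $\omega_i=0$, so $\omega=0$. Consequently,

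$$|\varphi_q(\xi_i)|=\rho:=\max_j|\varphi_q(\xi_j)|\qquad\text{whenever }\nu_i>0. \tag{4.2}$$

The choice of $l$ excludes $s=1$. Therefore $\Psi\le0$, with equality unless $s=0$. In particular $\Phi\le(l+\frac12)\pi$, and the cycle has $B\le C\sqrt{q/\Theta}$ blocks.

*The rate at the fixed point.* Put $y=\tau_q\sqrt{\mu/\varepsilon}$. A polynomial $\Pi$ with $\Pi(0)=1$ has, by Chebyshev's theorem, maximum modulus at least $1/\cosh(2\deg\Pi\cdot\operatorname{artanh}\sqrt{\mu/\varepsilon})$ on $[\mu,\varepsilon]$. Lemma 3.4 and the choice of the $\xi_i$ thus give

$$\log(1/\rho)\le\mu+\log\cosh(Cy)\le C\min\{y,y^2\}. \tag{4.3}$$

By Lemma 2.1 and (2.2),

$$2\mu f_k/(6+20\Theta q)\le a_k\le4f_k .$$

In a block running from step $i$ to step $j$, the numbers $a_ku_k$ therefore vary by a factor of at most $C\kappa q^2f_i/f_j$. Summing Lemma 3.3 over the blocks yields

$$\tau_q\le C(B+1)\log(\kappa q)+C\log(f_0/f_q).$$

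The variable of curvature $1$ contributes $1/6$ to $f_0$, and the others together contribute at least $1$. Hence (4.2) gives $f_0/f_q\le2/\rho^2$, and by (4.3),

$$\tau_q\le C\sqrt{q/\Theta}\,\log(\kappa q)+C\tau_q\sqrt{\mu/\varepsilon}.$$

For large $C_4$, (4.1) makes the last term at most $\tau_q/2$. Thus

$$\tau_q\le C\sqrt{q/\Theta}\,\log(\kappa q). \tag{4.4}$$

If $s=0$, then $F_k=F_1<1$ for all $k\ge1$, so $\tau_q\ge q/\sqrt2$. For large $C_4$ this contradicts (4.1) and (4.4). Therefore $\Psi=0$, that is, $w_q=\frac14=w_0$. Together with (4.2), this shows that every component of $g_0$, including $\gamma_0$, is multiplied by $\pm\rho$.

Finally, (4.4) gives $y\le C\sqrt{q/(\Theta^3\kappa)}\,\log(\kappa q)$. The asserted rate follows from (4.3), using $y^2$ when $q\le\kappa$ and $y$ when $q>\kappa$. Q.E.D.

## V. Conclusion

On quadratics, the worst-case gain per step of one Fletcher–Reeves cycle over steepest descent is of order $\min\{q,1/\Theta\}$, up to the logarithmic factor in Theorem 3.1, until the cycle is long enough to remove a fixed fraction of the error. A tolerance of order $\kappa^{-1/2}$, with a period of order $\sqrt\kappa$, retains the rate of the exact method in any dimension. Up to a factor $\log^2\kappa$, no larger tolerance guarantees a fixed reduction within a cycle of $O(\sqrt\kappa)$ steps. At a fixed tolerance, no fixed period improves the worst-case order of steepest descent by more than $\log^2\kappa$.

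The negative results concern what the stopping test permits. A particular search, such as interpolation on a quadratic, may be far more accurate than the test requires. Adaptive resets [6] and recurrences that store additional vectors are not covered.

Two gaps remain. One is the logarithmic factors. The other is the dependence on $\Theta$ in Theorem 4.1, which is $\Theta^3$, whereas the one-cycle result suggests $\Theta$.
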